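# The coverage of Quantile Super Learning in independent and online settings: sharp rates and the cost of cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantile Super Learner combines $K$ conditional quantile estimators by minimizing their cross-validated quantile loss. We ask how far its true coverage can be from the coverage observed in cross-validation, which is the nominal level when the ensemble has an intercept. For $n$ observations, a fixed number of folds and a bounded conditional density, the error is at most of order $\min\{K^{1/4}n^{-1/2},(\log K/n)^{1/3}\}$. This rate is attained for every library size $K\asymp n^a$, $a>0$, by stable candidates that each compute a single sample mean. The same rate is sharp for the online Super Learner. In contrast, when the outcome has finite Fisher information, weights fitted on one hold-out sample have coverage error at most of order $\sqrt{\log K/n}$. Pooling the folds can therefore make coverage worse by a power of $n$, although the two schemes have risk bounds of the same order.

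## 1. Introduction

Conditional quantile estimates are often used as limits of prediction intervals, where what matters is how often the outcome falls below them. Susmann and Chambaz (2023) introduced the Quantile Super Learner (QSL), a version of the Super Learner (van der Laan et al., 2007) for the quantile loss. They bounded its risk for libraries whose size grows polynomially with the sample size. They also pointed out that these bounds give no guarantee of coverage, and suggested conformal post-processing.

To see what is at stake, give the ensemble an intercept. A fraction $\alpha$ of the outcomes then lies below the out-of-fold predictions of the $\alpha$-quantile, up to ties. No candidate has seen the outcome that it predicts, so it is natural to trust this figure. *How accurate is it, and does the answer depend on the validation scheme?*

The answer is governed by
$$r(n,K):=\min\left\{\frac{K^{1/4}}{n^{1/2}},\ \Big(\frac{\log K}{n}\Big)^{1/3}\right\}.$$
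For $K\asymp n^a$ we obtain the following worst-case coverage errors.

| Validation scheme | $0<a\le 2/3$ | $a>2/3$ |
|---|---|---|
| $V$-fold, $V$ fixed (Theorems 1 and 2) | $\Theta(n^{-1/2+a/4})$ | $\Theta((\log n/n)^{1/3})$ |
| Online (Theorem 4) | $\Theta(n^{-1/2+a/4})$ | $\Theta((\log n/n)^{1/3})$ |
| Hold-out, finite Fisher information (Theorem 3) | $O(\sqrt{\log n/n})$ | $O(\sqrt{\log n/n})$ |

The lower bounds also hold for laws with finite Fisher information. The first and last rows can thus be compared on the same law and the same library.

The difference arises because an outcome enters the $V$-fold criterion twice. It is a validation point in its own fold and a training point for the others. Its influence on each prediction in the other folds may be only $O(1/n)$, but there are of order $n$ such predictions. We construct libraries in which this second contribution cancels the sampling noise in the gradient of the first. The weights then follow much finer features of the sample.

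**Prior Work.** For selection among $K$ fixed predictors, a union bound controls the coverage error at the rate $\sqrt{\log K/n}$ (Yang and Kuchibhotla, 2025). For convex weights, the general bounds we know of are the Vapnik–Chervonenkis bound $\sqrt{K/n}$ and the margin bounds of Koltchinskii and Panchenko (2002) and Takeuchi et al. (2006). With a bounded density, the latter give $(\log K/n)^{1/4}$. Theorem 1 improves on both rates by chaining Maurey's random approximations (Pisier, 1981). Our main contribution is Theorem 2, which shows that the cross-validated minimizer really can be as bad as the least favorable weight vector.

Bai et al. (2021) and Gibbs et al. (2025b) study the coverage bias of high-dimensional quantile regression, with regressors that are not trained on the other outcomes. Liang et al. (2024) and Wu et al. (2026) modify model selection and Super Learning to obtain conformal guarantees. Fakoor et al. (2023) do so for quantile ensembles through nested cross-validation. Leakage through out-of-fold predictions is known from pre-validation (Tibshirani and Efron, 2002; Höfling and Tibshirani, 2008) and from target encoding (Prokhorenkova et al., 2018). We are not aware of an earlier result showing that it changes a coverage rate.

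**Outline.** Section 2 treats independent data and Section 3 treats sequential data. Section 4 discusses the scope of the results. The proofs are in the appendix.

## 2. Independent setting

Let $O_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. draws from a law $P_0$ on $\mathcal X\times\mathbb R$. Fix $\alpha\in(0,1)$ and let $\rho(u)=u(\alpha-\mathbf 1\{u<0\})$ be the quantile loss.

**Assumption A1 (Bounded Density).** Given $X=x$, the outcome has a density $p_x\le M$.

**Assumption A2 (Finite Information).** Given $X=x$, the outcome has an absolutely continuous density $p_x$ on $\mathbb R$ with $\int (p_x')^2/p_x\le\mathcal I$.

Assumption A2 is used only for the hold-out comparison. It implies A1 with $M=\sqrt{\mathcal I}/2$, because $2\sup p_x\le\int|p_x'|\le\sqrt{\mathcal I}$.

### 2.1 Super Learning

A *library* consists of $K\ge2$ measurable algorithms $\widehat\psi_1,\dots,\widehat\psi_K$. Each maps a training set to a function from $\mathcal X$ to $[-B,B]$. For $\pi$ in the simplex $\Pi\subset\mathbb R^K$, put $\widehat\psi_\pi=\sum_k\pi_k\widehat\psi_k$. A validation scheme assigns a training set $D_i$ to each observation.

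- In *$V$-fold cross-validation*, the indices are split into $V\ge2$ equal folds, independently of the data. The set $D_i$ contains the observations outside the fold of $i$.
- In *hold-out validation*, every $D_i$ is the same set, independent of $O_1,\dots,O_n$.

The continuous QSL uses the weights
$$\widehat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \sum_{i=1}^n\rho\big(Y_i-\widehat\psi_\pi(D_i)(X_i)\big),\tag{1}$$
with ties broken by least Euclidean norm. We minimize over the whole simplex, whereas Susmann and Chambaz analyze a grid of polynomial size.

In parallel with their empirical and oracle risks, define the *empirical* and *oracle coverages*
$$\widehat C^{\le}(\pi)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\le\widehat\psi_\pi(D_i)(X_i)\},\qquad \widetilde C(\pi)=\frac1n\sum_{i=1}^nP_0\{(x,y):y\le\widehat\psi_\pi(D_i)(x)\}.$$
Define $\widehat C^{<}$ with a strict inequality. The *coverage gap* is
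$$\Delta(\pi)=\max\big\{|\widehat C^{<}(\pi)-\widetilde C(\pi)|,\ |\widehat C^{\le}(\pi)-\widetilde C(\pi)|\big\}.$$

**Definition 1 (Intercept).** Suppose that $|Y|\le C_0$. A library *has an intercept* if it consists of the algorithms $\widehat\phi_k\pm3C_0$, $1\le k\le K/2$, where the base algorithms $\widehat\phi_k$ are bounded by $C_0$.

The convex combinations of such a library are exactly the algorithms $\sum_kw_k\widehat\phi_k+b$, with $w$ a probability vector and $|b|\le3C_0$. For fixed $w$, the residuals before the shift lie in $[-2C_0,2C_0]$, so an optimal $b$ is one of their empirical $\alpha$-quantiles. Hence, with an intercept,
$$\widehat C^{<}(\widehat\pi)\le\alpha\le\widehat C^{\le}(\widehat\pi)\qquad\text{and}\qquad|\widetilde C(\widehat\pi)-\alpha|\le\Delta(\widehat\pi).\tag{2}$$

### 2.2 Coverage Inequalities

**Theorem 1 (Coverage bound for $V$-fold QSL).** Under A1, there is a universal constant $C$ such that, for every library,
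$$\mathbb E\sup_{\pi\in\Pi}\Delta(\pi)\le C(1+MB)\,r(n/V,K).$$
If the library has an intercept, the same bound holds for $\mathbb E|\widetilde C(\widehat\pi)-\alpha|$.

Consider the interval between two QSLs with intercepts, at levels $\beta/2$ and $1-\beta/2$. By (2), its oracle coverage is at least $1-\beta$ minus the two gaps. Theorem 1 therefore gives a finite-sample guarantee for such intervals, whether or not any candidate is consistent.

Our main result is that the rate cannot be improved.

**Theorem 2 (The rate is attained).** Let $X$ be uniform on $[0,1)$ and let $Y\in[-1,1]$ be independent of $X$. Suppose that $Y$ has $\alpha$-quantile $0$ and a bounded density that is bounded away from zero near $0$. Fix $a>0$ and let $K\asymp n^a$ be a multiple of $4$.

There are a constant $c>0$ and libraries of $K$ algorithms with an intercept, with $B$ depending only on $\alpha$, such that the $V$-fold QSL satisfies
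$$\mathbb P\big(\widetilde C(\widehat\pi)\le\alpha-c\,r(n,K)\big)\longrightarrow1\tag{3}$$
for every sequence $V=V_n\ge2$ of divisors of $n$. Moreover:

1. Replacing one point in a training set of size at least $n/2$ changes each candidate by $o(n^{-1/2})$ in supremum norm, and by $O(1/n)$ if $a\ge2/3$.
2. Statement (3) also holds for the coverage of the ensemble whose candidates are refitted on all the data.
3. Let $\widehat\varepsilon_i=Y_i-\widehat\psi_{\widehat\pi}(D_i)(X_i)$. Statement (3) also holds for the coverage of the upper limit defined at $x$ as the $\lceil\alpha(n+1)\rceil$-th smallest of the numbers $\widehat\psi_{\widehat\pi}(D_i)(x)+\widehat\varepsilon_i$.

The limit in part 3 is the CV+ limit of Barber et al. (2021), computed without refitting the weights. Next we show that this loss does not occur with a single split.

**Theorem 3 (Hold-out comparison).** Under A2, the hold-out QSL satisfies, for every library,
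$$\mathbb E\,\Delta(\widehat\pi)\le\frac2{\sqrt n}+6B\sqrt{\frac{\mathcal I\log(2K)}n}.$$

For example, let $Y$ have a squared-cosine density on an interval of length one, translated so that its $\alpha$-quantile is $0$. Both Theorems 2 and 3 apply. Take the library of Theorem 2, train it on half of the data and fit the weights on the other half. The coverage error is $O_P(\sqrt{\log n/n})$. Now exchange the two halves and add the second criterion to the first, which gives two-fold cross-validation. The error becomes at least of order $n^{-1/2+\min\{a/4,\,1/6\}}$.

The usual risk bounds do not distinguish the two procedures. Symmetrization and contraction on each fold give both an oracle inequality over $\Pi$ with remainder $O(B\sqrt{\log K/n})$.

## 3. Sequential setting

At each time $\tau$ we observe a batch $(X_{j,\tau},Y_{j,\tau})_{j\in\mathcal J}$, with $\mathcal J$ finite. Let $\mathcal F_\tau$ be generated by the batches up to time $\tau$. We need no stationarity, and dependence within a batch is unrestricted.

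**Assumption B1 (Bounded Density).** Given $\mathcal F_{\tau-1}$ and $X_{j,\tau}$, the outcome $Y_{j,\tau}$ has a density bounded by $M$.

### 3.1 Super Learner

Let $D_\tau$ be the sequence of batches before time $\tau$. The online QSL at time $t$ uses
$$\widehat\pi_t\in\operatorname*{arg\,min}_{\pi\in\Pi}\sum_{\tau\le t}\sum_{j\in\mathcal J}\rho\big(Y_{j,\tau}-\widehat\psi_\pi(D_\tau)(X_{j,\tau})\big).$$
The counterpart of the online oracle risk is
$$\widetilde C_t(\pi)=\frac1{t|\mathcal J|}\sum_{\tau\le t}\sum_{j\in\mathcal J}\mathbb P\big(Y_{j,\tau}\le\widehat\psi_\pi(D_\tau)(X_{j,\tau})\mid\mathcal F_{\tau-1}\big).$$
The empirical coverages and the gap $\Delta_t$ are defined as before, and (2) continues to hold.

### 3.2 Coverage Inequalities

**Theorem 4 (Online QSL).** Under B1, for every library,
$$\mathbb E\sup_{\pi\in\Pi}\Delta_t(\pi)\le C(1+MB)\,r(t,K).$$
Conversely, let $|\mathcal J|=1$, let the data be i.i.d. from a law as in Theorem 2, and let $K\asymp t^a$ be a multiple of $4$. There are $c>0$ and, for each even horizon $t$, a library of size $K$ with an intercept such that
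$$\mathbb P\big(\widetilde C_t(\widehat\pi_t)\le\alpha-c\,r(t,K)\big)\longrightarrow1.$$
The bound $B$ on these libraries depends only on $\alpha$.

## 4. Discussion

An intercept gives the QSL a coverage guarantee, and the sharp rate of that guarantee depends on how the weights are validated. Stability of the candidates does not restore the hold-out rate. Neither does recalibration on the residuals that were used to fit the weights. This supports the nested calibration of Fakoor et al. (2023).

A cheaper remedy is available under A2. Fit separate weights on each fold, and use a randomly chosen fold's ensemble for each prediction. By Theorem 3, the coverage error is then $O(\sqrt{V\log K/n})$.

The results have three limits. First, the lower bounds are worst-case statements. Their libraries are large, built for the purpose, and misspecified on part of the covariate space, so they do not explain the simulations of Susmann and Chambaz. Second, our upper and lower bounds match only for fixed $V$. Third, like the oracle risk inequalities, the upper bounds concern the candidates as trained during validation, and the online weights are evaluated in hindsight.

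## Appendix A. Theoretical Background

### A.1 Independent setting

We begin with a maximal inequality, stated for adapted sequences so that it serves both settings.

**Lemma 1.** Let $(f_i,Y_i)_{i\le n}$ be adapted to a filtration $(\mathcal H_i)$, with $f_i\in[-B,B]^K$. Suppose that $Y_i$ has a density bounded by $M$ given $\mathcal H_{i-1}$ and $f_i$. Write $\mathbb E_i$ for expectation given $\mathcal H_{i-1}$, and put
$$G(\pi)=\sum_{i=1}^n\big(\mathbf 1\{Y_i\le\pi\cdot f_i\}-\mathbb E_i\mathbf 1\{Y_i\le\pi\cdot f_i\}\big).$$
Define $G^<$ with strict inequalities. Then
$$\mathbb E\sup_{\pi\in\Pi}\max\{|G(\pi)|,|G^<(\pi)|\}\le C(1+MB)\,n\,r(n,K).$$

*Proof.* If $\log K>n$, then $r(n,K)\ge1$ and the claim is trivial. Assume otherwise.

*Nets.* Let $\Pi^{(l)}=\Pi\cap4^{-l}\mathbb Z^K$ and $H_l=\log|\Pi^{(l)}|$. These nets are nested, and each point of $\Pi^{(l+1)}$ is an average of four points of $\Pi^{(l)}$. Hence $H_0=\log K$ and $H_l\le H_{l+1}\le4H_l$.

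Let $L$ be the largest $l$ with $H_l\le n2^{-l}$, and put $\sigma_l=(n2^{-l}H_l)^{1/2}$. Since $n2^{-L}<2H_{L+1}\le8H_L$,
$$H_L\le\sigma_L,\qquad n2^{-L}\le3\sigma_L.\tag{4}$$
For $\pi\in\Pi$, let $\pi_l\in\Pi^{(l)}$ be the empirical distribution of $4^l$ independent draws from $\pi$. Write $\mathbb E'$ for expectation over these auxiliary draws. For $f\in[-B,B]^K$, the variable $(\pi_l-\pi)\cdot f$ has mean zero and variance at most $B^24^{-l}$.

*Links.* Fix $\pi',\pi''\in\Pi^{(l)}$ and let $\zeta_i$ be the difference of their indicators. Then $\mathbb E_i\zeta_i^2\le M\,\mathbb E_i|(\pi'-\pi'')\cdot f_i|$. Because $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\exp\Big\{\theta\sum_i(\zeta_i-\mathbb E_i\zeta_i)-\theta^2\sum_i\mathbb E_i\zeta_i^2\Big\}\le1\qquad(0<\theta\le1).$$
For $1\le l\le L$, take $\theta_l=(2^lH_l/n)^{1/2}\le1$ and define
$$W_l=\max_{\pi',\pi''\in\Pi^{(l)}}\Big\{G(\pi')-G(\pi'')-\theta_lM\sum_i\mathbb E_i|(\pi'-\pi'')\cdot f_i|\Big\}.$$
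Summing the exponential bound over pairs and using Jensen's inequality gives $\mathbb EW_l\le2H_l/\theta_l=2\sigma_l$. For every $\pi\in\Pi$,
$$\mathbb E'|G(\pi_l)-G(\pi_{l-1})|\le W_l+3MB\sigma_l.\tag{5}$$
At level zero, the Azuma–Hoeffding bound gives $\mathbb E\max_{\Pi^{(0)}}|G|\le2\sigma_0$.

*Last link.* Put $\epsilon=B2^{-L}$, $\chi(u)=(1+u^2/\epsilon^2)^{-1}$ and $u_i=Y_i-\pi\cdot f_i$. If either indicator at $\pi$ differs from the indicator at $\pi_L$, then $|(\pi_L-\pi)\cdot f_i|\ge|u_i|$. By Chebyshev's inequality, this has auxiliary probability at most $\min\{1,\epsilon^2/u_i^2\}\le2\chi(u_i)$. By Jensen's inequality,
$$\mathbb E'\chi(Y_i-\pi_L\cdot f_i)\ge(2+u_i^2/\epsilon^2)^{-1}\ge\chi(u_i)/2.$$
It follows that, for $G^\circ\in\{G,G^<\}$,
$$\mathbb E'|G^\circ(\pi)-G(\pi_L)|\le4W+nM\epsilon,\qquad W:=\max_{\pi'\in\Pi^{(L)}}\sum_i\chi(Y_i-\pi'\cdot f_i).\tag{6}$$
We have $\int\chi\le4\epsilon$ and $e^\chi\le1+2\chi$. The same exponential argument gives $\mathbb EW\le H_L+8nM\epsilon$.

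*Summation.* The right sides of (5) and (6) do not depend on $\pi$. With (4), they bound the expected supremum by $C(1+MB)\sum_{l\le L}\sigma_l$. We estimate this sum in two ways.

First, $\sigma_l\le\min\{(n2^l\log K)^{1/2},\,n2^{-l}\}$ for $l\le L$. Summing the two geometric series gives $Cn^{2/3}(\log K)^{1/3}$.

Second, with $s=4^l$ we have $H_l=\log\binom{s+K-1}{s}$. This is at most $s\log(2eK/s)$ when $s\le K$, and at most $K\log(2es/K)$ when $s\ge K$. Therefore
$$\sigma_l^2\le Cn\sqrt K\,\min\{s/K,\,K/s\}^{1/4},$$
and the sum is at most $Cn^{1/2}K^{1/4}$. ∎

**Proof of Theorem 1.** Condition on the folds and on the data outside one fold. Apply Lemma 1 to the $n/V$ observations of that fold, with $f_i=(\widehat\psi_k(D_i)(X_i))_{k\le K}$. Average over the folds, and use (2) for the last assertion. ∎

The lower bound uses the following published result. It is the Rademacher case of a theorem of Litvak et al. (2005), restated as Theorem 1.2 in Guédon et al. (2019), applied to $K/4$ random vectors and their negatives.

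**Lemma 2 (Litvak et al., 2005).** There are universal constants $c_0\ge4$ and $c_1>0$ with the following property. If $K\ge c_0d$ is a multiple of $4$, there exist $v_1,\dots,v_{K/2}\in\{-1,1\}^d$ whose convex hull contains
$$\big\{z\in\mathbb R^d:\ \|z\|_\infty\le c_1,\ \|z\|_2\le c_1\sqrt{\log(K/d)}\big\}.$$

**Proof of Theorem 2.** We write $\widetilde O(x)$ for a quantity bounded in absolute value by $x(\log n)^C$ with probability tending to one, simultaneously over all cells, folds and candidates. Unless another reason is given, such bounds follow from Bernstein's inequality and a union bound over polynomially many events.

*Step 1: the library.* Let $\eta\le1/c_0$ be a small positive constant, to be chosen in Step 6. We define a number of cells $d$, put $m=n/(4d)$, and distinguish two cases.

- **Case I** ($a\ge2/3$). Let $d=\lfloor\eta\min\{K,\,n^{2/3}(\log K)^{1/3}\}\rfloor$ and $\gamma=\lambda=0$. Then $d/n\asymp r(n,K)$. Also $d^3/n^2\le C\eta^3\log(K/d)$ for large $n$, with $C$ independent of $\eta$.
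- **Case II** ($a<2/3$). Let $d=\lfloor\eta K\rfloor$, $\gamma=\eta d^{-1/2}$ and $\lambda=m\gamma\asymp n^{1-3a/2}$. Then $d\sqrt\lambda/n\asymp r(n,K)$.

In both cases, $d$, $m$ and $\sqrt n\,r(n,K)$ exceed a positive power of $n$.

Split $[0,1/4)$ into equal cells $S_1,\dots,S_d$. Put
$$S_0=[1/4,\,1/2),\qquad S_+=[1/2,\,(1+\alpha)/2),\qquad S_-=[(1+\alpha)/2,\,1).$$
Let $m_j$ and $m_\pm$ count the covariates in these sets. Each count is within $\widetilde O$ of the square root of its mean from that mean. The means are $m$ for $j\ge1$, and $n/4$, $\alpha n/2$, $(1-\alpha)n/2$ for $S_0$, $S_+$, $S_-$.

Let $F$ be the distribution function of $Y$. The variables $U_i=F(Y_i)-\alpha$ are uniform on $(-\alpha,1-\alpha)$. Define
$$\xi_i=\alpha-\mathbf 1\{U_i\le0\}+\frac1{2m}-\sqrt\lambda\,\big(\mathbf 1\{0<U_i\le\gamma\}-\gamma\big).$$
With the vectors of Lemma 2, put $g_k=\sum_{j=1}^dv_{kj}\mathbf 1_{S_j}$. Let $\mu_k(D)$ be the sample mean $|D|^{-1}\sum_{i\in D}\xi_ig_k(X_i)$, clipped to $[-2,2]$. With $\kappa=2/(\alpha(1-\alpha))$, the base algorithms are
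$$\widehat\phi_k(D)=g_k+\big(3+2\kappa+\kappa\mu_k(D)\big)\mathbf 1_{S_+}-3\cdot\mathbf 1_{S_-}.\tag{7}$$
They are bounded by $C_0=3+4\kappa$, and we add the intercept as in Definition 1.

We have $\mathbb E\xi_i=1/(2m)$, $\operatorname{Var}\xi_i\le2(1+\lambda\gamma)$ and $|\xi_i|\le2+\sqrt\lambda$. The last bound proves part 1, since $\lambda\le m=o(n)$ and $\lambda=0$ in Case I. These bounds also show that the sample means over the sets $D_i$ are $O(1/m)+\widetilde O(d^{-1/2})$. We may therefore assume that none of them is clipped.

*Step 2: the criterion separates.* For an ensemble with weights $w$ and intercept $b$, put
$$z=\sum_kw_kv_k,\qquad q_0=b,\qquad q_j=z_j+b\quad(1\le j\le d).$$
It predicts $q_j$ on $S_j$, whatever the training set.

For a prediction $\psi$, use $\rho(Y-\psi)\ge(1-\alpha)(\psi-Y)$ on $S_+$ and $\rho(Y-\psi)\ge\alpha(Y-\psi)$ on $S_-$. Both are equalities when $|b|\le1$. The terms involving the $\mu_k$ add up to
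$$\frac2\alpha\sum_{l:X_l\in S_+}\sum_kw_k\mu_k(D_l)=\sum_{j=1}^dT_jz_j,\qquad T_j:=\sum_{i:X_i\in S_j}\omega_i\xi_i,$$
where
$$\omega_i=\frac2\alpha\sum_{l:X_l\in S_+}\frac{\mathbf 1\{i\in D_l\}}{|D_l|}.$$
Now $i\in D_l$ if and only if $l\in D_i$. So $\omega_i$ is $2/\alpha$ times the fraction of $D_i$ that falls in $S_+$. It depends only on the covariates and the folds, and $\omega_i=1+\widetilde O(n^{-1/2})$.

Put $T_0=(1-\alpha)m_+-\alpha m_--\sum_{j\ge1}T_j$. Up to a constant not depending on $(w,b)$, the criterion (1) is at least
$$\Lambda(q)=\sum_{j=0}^d\Big[\sum_{i:X_i\in S_j}\rho(Y_i-q_j)+T_jq_j\Big],$$
with equality when $|b|\le1$. We first study the minimizers of $\Lambda$ over all of $\mathbb R^{d+1}$. Step 6 shows that they are feasible.

*Step 3: the minimizers of $\Lambda$.* For $0\le j\le d$, define
$$N_j(u)=\#\{i:X_i\in S_j,\ U_i\le u\},\qquad Q_j(u)=N_j(u)-N_j(0)-m_ju,$$
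$$s_j=\alpha m_j-T_j-N_j(0).$$
Conditionally on the covariates and folds, Bernstein's inequality gives, for $j\ge1$,
$$\sum_{i:X_i\in S_j}(\omega_i-1)\xi_i=\widetilde O\big(n^{-1/2}(\sqrt m+\lambda)\big)=\widetilde O\big((1+\sqrt\lambda)d^{-1/2}\big).$$
The definition of $\xi_i$ then yields
$$s_j=\sqrt\lambda\,Q_j(\gamma)-\frac{m_j}{2m}+\widetilde O\big((1+\sqrt\lambda)d^{-1/2}\big)\qquad(j\ge1).\tag{8}$$
The sampling noise $\alpha m_j-N_j(0)$ has cancelled. The definition of $T_0$ gives
$$\sum_{j=0}^ds_j=\sum_{j=0}^d\big(\alpha m_j-N_j(0)\big)-(1-\alpha)m_++\alpha m_-=\widetilde O(\sqrt n).\tag{9}$$

By (8), $s_j=\widetilde O(1+\lambda)$ for $j\ge1$. With (9), this shows that $s_j=o(m_j)$ for all $j\ge0$. Hence $0<N_j(0)+s_j<m_j$ with probability tending to one. On this event $\Lambda$ has minimizers, and they are characterized by
$$\#\{i:X_i\in S_j,\,Y_i<q_j\}\le N_j(0)+s_j\le\#\{i:X_i\in S_j,\,Y_i\le q_j\}.\tag{10}$$

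Take any minimizer and put $u_j=F(q_j)-\alpha$. All estimates below are uniform in this choice. The $U_i$ are almost surely distinct, so (10) gives
$$|m_ju_j+Q_j(u_j)-s_j|\le1.\tag{11}$$
Bernstein's inequality on a grid of mesh $1/n$, with the monotonicity of $N_j$, gives
$$Q_j(u)-Q_j(u')=\widetilde O\big(1+\sqrt{m_j|u-u'|}\big)\tag{12}$$
uniformly over $u,u'\in[-\alpha,1-\alpha]$. For $j=0$, equations (9), (11) and (12) imply
$$\frac n4u_0=-\sum_{j=1}^ds_j+\widetilde O(\sqrt n).\tag{13}$$
The coverage error will turn out to be $\Gamma/n$, where
$$\Gamma:=m\sum_{j=1}^du_j+\frac n4u_0=\sum_{j=1}^d(mu_j-s_j)+\widetilde O(\sqrt n).\tag{14}$$

*Step 4: Case I.* By (8), $s_j=-1/2+o_P(1)$ uniformly in $j\ge1$. By (10), $u_j$ is then the largest nonpositive $U_i$ in cell $j$. Define this maximum to be $-\alpha$ if there is no such point.

Given the covariates, these maxima are independent. The probability that the $j$-th is below $-x$ is $(1-x)^{m_j}$ for $0\le x<\alpha$. Hence $u_j=\widetilde O(1/m)$, and Chebyshev's inequality gives
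$$\sum_{j=1}^dmu_j=-d(1+o_P(1)),\qquad\sum_{j=1}^dm^2u_j^2=2d(1+o_P(1)).$$
By (13), $u_0=(1+o_P(1))/(2m)$. With probability tending to one, therefore,
$$\Gamma=-\frac d2(1+o_P(1)),\qquad\sum_{j=1}^du_j^2+du_0^2\le\frac{3d}{m^2}=\frac{48d^3}{n^2}\le C\eta^3\log(K/d).\tag{15}$$

*Step 5: Case II.* For $j\ge1$, put $Z_j=Q_j(\gamma)/\sqrt\lambda$. Condition on covariates for which the bounds on the counts in Step 1 hold. The $Z_j$ are then independent, centered, rescaled binomial variables. Uniformly in $j$, they converge in law to a standard normal variable $Z$ and have bounded fourth moments. Also $\max_j|Z_j|\le\log n$ with probability tending to one.

By (8), $s_j=\lambda Z_j+\widetilde O(\sqrt\lambda)$. Equations (11) and (12) give $m|u_j|=\widetilde O(\lambda+\sqrt{m|u_j|})$, so $mu_j=\widetilde O(\lambda)$. Thus $(m_j-m)u_j=\widetilde O(\sqrt{\lambda\gamma})$ and $Q_j(u_j)=\widetilde O(\sqrt\lambda)$. Substituting in (11),
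$$m(u_j-\gamma Z_j)=\widetilde O(\sqrt\lambda).\tag{16}$$
A second application of (11) and (12) gives
$$mu_j-s_j=-Q_j(\gamma Z_j)+\widetilde O\big(\lambda^{1/4}+\sqrt{\lambda\gamma}\big).\tag{17}$$
The error term is smaller than $\sqrt\lambda$ by a power of $n$.

Conditioning further on $Z_j$ fixes the number of points of cell $j$ with $U_i\in(0,\gamma]$. These points are uniform on that interval, and the others are uniform on its complement. For $|x|\le\log n$, put $x^*=\min\{\max\{x,0\},1\}$. Binomial means and variances give
$$\mathbb E[Q_j(\gamma x)\mid Z_j]=\sqrt\lambda\,Z_j\Big(x^*-\frac{\gamma(x-x^*)}{1-\gamma}\Big),\qquad\operatorname{Var}[Q_j(\gamma x)\mid Z_j]\le C\lambda(1+|Z_j|+|x|).$$
Take $x$ to be $Z_j$ clipped to $[-\log n,\log n]$. The resulting variables $Q_j(\gamma x)/\sqrt\lambda$ are independent across cells and have bounded second moments. By uniform integrability, their means converge uniformly to
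$$c_*:=\mathbb E[ZZ^*]=\mathbb P(0<Z<1)>0.$$
Chebyshev's inequality, (14) and (17) now yield
$$\Gamma=-(c_*+o_P(1))\,d\sqrt\lambda.\tag{18}$$

By (16), $u_j=\gamma(Z_j+o_P(1))$ uniformly in $j\ge1$. Moreover $\sum_{j\ge1}s_j=o_P(d\lambda)$, so (13) gives $u_0=o_P(\gamma)$. Therefore
$$\sum_{j=1}^du_j^2+du_0^2=(1+o_P(1))\,d\gamma^2=(1+o_P(1))\,\eta^2.\tag{19}$$

*Step 6: conclusion.* In both cases $\max_{j\ge0}|u_j|=o_P(1)$. The density is bounded below near $0$, so $|q_j|\le C|u_j|$ with probability tending to one. The vector $z=(q_j-q_0)_{j\ge1}$ then satisfies
$$\|z\|_\infty=o_P(1),\qquad\|z\|_2^2\le C\Big(\sum_{j=1}^du_j^2+du_0^2\Big),$$
with $C$ independent of $\eta$. By (15) and (19), a small enough $\eta$ places $z$ in the set of Lemma 2. Also $|q_0|\le1$.

Thus a global minimizer of $\Lambda$ is realized by an ensemble at which the lower bound of Step 2 is an equality. Consequently every minimizer of (1) minimizes $\Lambda$.

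For any training set, the fitted ensemble equals $q_j$ on $S_j$. It lies above the support of $Y$ on $S_+$ and below it on $S_-$. Its coverage is therefore
$$\frac1{4d}\sum_{j=1}^d(\alpha+u_j)+\frac14(\alpha+u_0)+\frac\alpha2=\alpha+\frac\Gamma n.$$
Equations (15) and (18) prove (3) and part 2.

For part 3, equation (2) shows that at least $\lceil\alpha n\rceil$ residuals are nonpositive. The residual of rank $\lceil\alpha(n+1)\rceil$ is therefore at most the smallest positive residual. This is at most the distance from $q_0$ to the next larger outcome in $S_0$, which is $\widetilde O(1/n)$ by (12) and the lower bound on the density. Outside $S_+$, the predictions do not depend on the fold. On $S_+$, the conditional coverage is already one. Since the density is bounded, the adjustment raises coverage by at most $\widetilde O(1/n)$. ∎

The next proof combines three known ideas. A quantile fit depends on non-interpolated outcomes only through the signs of their residuals (Koenker, 2005). Its degrees of freedom count the interpolated outcomes (Li et al., 2007). Interpolation controls coverage error (Gibbs et al., 2025a).

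**Proof of Theorem 3.** Condition on the training set $D$. Write $f(x)=(\widehat\psi_k(D)(x))_{k\le K}$, $f_i=f(X_i)$ and $\widehat q_i=\widehat\pi\cdot f_i$. Let $N=\#\{i:Y_i=\widehat q_i\}$, and let $F_x$ be the distribution function of $p_x$.

*Dependence on one outcome.* Let $\Lambda_{-i}$ be the criterion (1) without its $i$-th term. Let $\pi^+$ and $\pi^-$ be the least-norm minimizers over $\Pi$ of
$$\Lambda_{-i}(\pi)-\alpha\,\pi\cdot f_i\qquad\text{and}\qquad\Lambda_{-i}(\pi)+(1-\alpha)\,\pi\cdot f_i.$$
Put $b_i=\pi^+\cdot f_i$ and $a_i=\pi^-\cdot f_i$. None of these depends on $Y_i$.

By convexity, being the least-norm minimizer is a local property. Near any $\pi$ with $Y_i>\pi\cdot f_i$, the criterion (1) agrees with the first function up to a constant. Hence $Y_i>\widehat q_i$ if and only if $Y_i>b_i$, and in that case $\widehat\pi=\pi^+$. Likewise $Y_i<\widehat q_i$ if and only if $Y_i<a_i$, and then $\widehat\pi=\pi^-$. It follows that $a_i\le b_i$ and that $\widehat q_i$ is $Y_i$ clipped to $[a_i,b_i]$.

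*Number of interpolated outcomes.* The score $h_i=-p'_{X_i}(Y_i)/p_{X_i}(Y_i)$ has conditional mean zero and second moment at most $\mathcal I$. Integration by parts in $Y_i$ gives
$$\mathbb E[h_i\widehat q_i]=\mathbb E[F_{X_i}(b_i)-F_{X_i}(a_i)]=\mathbb P(Y_i=\widehat q_i).$$
By symmetrization and the maximal inequality for Rademacher sums,
$$\mathbb EN\le\mathbb E\max_k\sum_ih_if_{ik}\le2B\sqrt{2n\mathcal I\log K}.\tag{20}$$

*Coverage at the observed covariates.* Put $R_i=F_{X_i}(Y_i)$ and $\tau_i=F_{X_i}(\widehat q_i)$. Let $\mathcal G$ be generated by the covariates, $\widehat\pi$ and the signs of all residuals.

On $\{Y_i>b_i\}$, the variables generating $\mathcal G$ are functions of the covariates and the other outcomes. Given those and this event, $R_i$ is uniform on $(\tau_i,1)$. The same reasoning applies on $\{Y_i<a_i\}$. Therefore
$$\mathbb E[2R_i-1\mid\mathcal G]=\begin{cases}\tau_i,&Y_i>\widehat q_i,\\ \tau_i-1,&Y_i<\widehat q_i,\\ 2\tau_i-1,&Y_i=\widehat q_i.\end{cases}$$
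For either version $\widehat C$ of the empirical coverage, this gives
$$\Big|\frac1n\sum_i\tau_i-\widehat C(\widehat\pi)\Big|\le\Big|\mathbb E\Big[\frac1n\sum_i(2R_i-1)\,\Big|\,\mathcal G\Big]\Big|+\frac Nn.\tag{21}$$
The $R_i$ are i.i.d. uniform, so the first term on the right has expectation at most $(3n)^{-1/2}$.

*Coverage at a new covariate.* The maps $q\mapsto F_x(q)-F_x(0)$ vanish at $0$ and are $M$-Lipschitz, with $M=\sqrt{\mathcal I}/2$. Symmetrization and contraction give
$$\mathbb E\sup_{\pi\in\Pi}\Big|\frac1n\sum_iF_{X_i}(\pi\cdot f_i)-\widetilde C(\pi)\Big|\le\frac1{2\sqrt n}+4MB\sqrt{\frac{2\log(2K)}n}.$$
Adding this to (21) and using (20) proves the theorem. ∎

### A.2 Online setting

**Proof of Theorem 4.** For the upper bound, fix $j\in\mathcal J$ and apply Lemma 1 with $\mathcal H_\tau=\mathcal F_\tau$ and $f_\tau=(\widehat\psi_k(D_\tau)(X_{j,\tau}))_{k\le K}$. Assumption B1 supplies the density bound. Then average over $j$.

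For the lower bound, put $n=t$ and keep the notation of the proof of Theorem 2. An online algorithm knows $\tau$ from the length of its input, so it can compute
$$X'_\tau=\tfrac12\big(X_\tau+\mathbf 1\{\tau>n/2\}\big).$$
Let base algorithm $k$ evaluate (7) at $X'_\tau$, with $\mu_k(D)$ replaced by $n^{-1}\sum_{i\le n/2}\xi_ig_k(X'_i)$ clipped to $[-2,2]$. This quantity is needed only when $X'_\tau\in S_+$, which forces $\tau>n/2$. The algorithms therefore use only past data.

Count the $X'_\tau$ in place of the $X_i$. The counts $m_j$ and $m_\pm$ are binomial with the same means as before, and are independent of the outcomes. Step 2 holds with
$$\omega_i=\frac{2m_+}{\alpha n}=1+\widetilde O(n^{-1/2}).$$
Steps 3 to 5 and the feasibility argument of Step 6 use only these facts, so they apply unchanged.

Finally, evaluate the summands of $\widetilde C_t(\pi)$ at $\pi=\widehat\pi_t$. Each of the first $n/2$ equals $\alpha+\frac1{2d}\sum_{j\ge1}u_j+\frac12u_0$, and each of the last $n/2$ equals $\alpha$. Hence $\widetilde C_t(\widehat\pi_t)=\alpha+\Gamma/n$, and (15) and (18) complete the proof. ∎
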